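# Convergence of Averaging Schemes by Means of a Tangent Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Epelman, Magnanti and Perakis for the averaging scheme $x_k=F(G_{\lambda_k}(x_{k-1}))$ on a closed convex subset of $R^n$. We assume their conditions on the maps and Wittmann's conditions on the stepsizes. The proof uses one fixed ball, which meets the solution set only at the desired limit. Each application of $G_\lambda$ either lands in this ball or shrinks the distance to the limit by an explicit factor. This alternative replaces the usual boundedness argument, limsup inequality and perturbed recursion for the squared distance. The feasible region need not be bounded.

**Key Words:** Fixed Point Problems, Averaging Schemes, Nonexpansive Maps, Halpern Iteration, Viscosity Approximation.

## 1 Introduction

Many algorithms repeatedly apply a map $T:K\to K$ in order to solve the problem

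$$\text{Find } x\in K \text{ with } T(x)=x. \tag{1}$$

When $T$ is merely nonexpansive, its iterates can fail to converge. Epelman, Magnanti and Perakis [6] restore convergence by combining $T$ with a contraction $g$ whose weight $\lambda$ tends to zero. Their framework of maps $F_\lambda=F\circ G_\lambda$ contains outside averaging, $\lambda g+(1-\lambda)T$, and inside averaging, $T(\lambda g+(1-\lambda)I)$. Their main result [6, Theorem 4] says that, under the conditions recalled in Section 3.1, the iterates converge to the solution $x^*$ that equals the projection of $G_1(x^*)$ onto the solution set. Our purpose is to simplify the proof of this result.

Outside averaging with a constant $g$ goes back to Browder [5] and Halpern [7], and Wittmann [12] proved its convergence for the stepsizes used here. Moudafi [10] and Xu [14] later studied outside averaging with a general contraction, and Suzuki [11] deduced that case from the constant one. The standard proof appears, with variations, in [6], [12], [14] and [3, Theorem 30.1], and the recent formalization [2] follows it as well. It has five steps:

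1. Bound the iterates, unless $K$ is bounded.
2. Show that their increments vanish, so that limit points solve (1).
3. Prove a limsup inequality for an inner product.
4. Derive a recursion for $\|x_k-x^*\|^2$ with that inner product as an error term.
5. Resolve the recursion by an $\epsilon$-argument or a lemma on real sequences, such as [6, Lemma 2] or [13, Lemma 2.5].

We keep step 2 and replace the other four by one observation. *There is a closed ball that contains no solution except $x^*$, and every step that lands outside this ball contracts the distance to $x^*$, with no error term.* If the scheme visits the ball finitely often, the contraction factors drive it to $x^*$. If it visits infinitely often, the visits can accumulate only at $x^*$, and the distance does not grow between them.

Several ingredients have precedents. Looking back to the last exceptional index is Maingé's device [9]; he uses the last index at which the distance increases. Distinguishing whether a trajectory is inside or outside a ball that touches the solution set is familiar for Tikhonov regularized differential equations; see Attouch and Czarnecki [1] and Boţ, Csetnek and László [4, Theorem 4.4]. The splitting of the squared norm in Lemma 1 is common in work on viscosity methods, and Leuştean and Nicolae [8] use the intermediate iterates to pass between inside and outside averaging. Our contribution is the contraction estimate outside a suitably chosen ball, and the short proof that it gives.

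Section 3 contains that proof. For completeness, Section 2 treats the companion result of [6] on exact trajectories. Neither section depends on the other.

**Preliminaries:**

Throughout, $K\subseteq R^n$ is closed and convex, $FP(\cdot)$ denotes the set of fixed points of a map, and $S=FP(T)$ is nonempty. The maps $F$ and $G_\lambda$, for $\lambda\in[0,1]$, send $K$ into $K$, and $F_\lambda=F\circ G_\lambda$. We write $G_\lambda(x)$ for the expression $G_\lambda(x,T(x))$ of [6].

The following standard fact serves to define the limit.

**Proposition 1:** *Suppose that $S=FP(F_0)$, that $F_0$ is nonexpansive, and that $G_1$ is a contraction. Then $S$ is closed and convex, and exactly one point satisfies $x^*=\Pr_S G_1(x^*)$. Equivalently, exactly one $x^*\in S$ satisfies*

$$(G_1(x^*)-x^*)^t(z-x^*)\le 0\quad\text{for all } z\in S. \tag{2}$$

**Proof:** The set $S$ is closed by continuity. If $z$ lies on the segment joining $a,b\in S$, then $F_0(z)$ belongs to the two closed balls centered at $a$ and $b$ whose boundaries pass through $z$. These balls meet only at $z$, so $z\in S$.

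Projection onto a closed convex set is nonexpansive. Hence $\Pr_S\circ\, G_1$ is a contraction of $S$ and has a unique fixed point. Inequality (2) is the usual characterization of the projection. $\square$

## 2 Exact Trajectories

We first consider solutions of $x_\lambda=F_\lambda(x_\lambda)$. The conditions of [6], in condensed form, are as follows.

**A1–A5** The set $K$ is compact, $T$ is nonexpansive, $F_\lambda(x)$ is continuous in $(\lambda,x)$, each $F_\lambda$ has a fixed point $x_\lambda$, and $FP(F_0)=S$.

**A6** The maps $F$ and $G_0$ are nonexpansive and fix every point of $S$, the function $G_\lambda(x)$ is continuous, and $\|G_\lambda(x_\lambda)-x_\lambda\|^2/\lambda\to0$ as $\lambda\to0$.

**A7** For $x\in K$, $z\in S$ and $\lambda\in[0,1]$,
$$G_\lambda(x)^t(x-z)\le\lambda G_1(x)^t(x-z)+(1-\lambda)G_0(x)^t(x-z).$$

**A8** The map $G_1$ is (a) nonexpansive, or (b) a contraction.

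The proof below adapts the classical argument of [5] and [14].

**Theorem 1** ([6, Theorem 2])**:** *Assume A1–A7 and let $\lambda\to0$.*

*I) Under A8a, every limit point $\bar x$ of $\{x_\lambda\}$ lies in $S$ and satisfies $(G_1(\bar x)-\bar x)^t(z-\bar x)\le0$ for all $z\in S$.*

*II) Under A8b, $x_\lambda$ converges to the point $x^*$ of Proposition 1.*

**Proof:** By continuity, $\bar x\in FP(F_0)=S$. Fix $z\in S$, and write $x=x_\lambda$ and $y=G_\lambda(x)$, so that $x=F(y)$. Condition A6 gives $\|x-z\|\le\|y-z\|$ and $(G_0(x)-x)^t(x-z)\le0$. With A7 we obtain

$$0\le\|y-z\|^2-\|x-z\|^2=\|y-x\|^2+2(y-x)^t(x-z)\le\|y-x\|^2+2\lambda(G_1(x)-x)^t(x-z).$$

Divide by $2\lambda$ and pass to the limit using A6. This proves part I. Under A8b, part I and Proposition 1 show that $x^*$ is the only limit point. Since $K$ is compact, part II follows. $\square$

## 3 Approximate Trajectories

### 3.1 The Averaging Framework

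Given $x_0\in K$ and stepsizes $\lambda_k\in[0,1]$, consider the scheme

$$y_k=G_{\lambda_k}(x_{k-1}),\qquad x_k=F(y_k),\qquad k\ge1. \tag{3}$$

We keep the labels of [6]. The conditions on the maps are required for all $x,y\in K$, $z\in S$ and $\lambda,\mu\in[0,1]$.

**B1** $FP(F_0)=S$.

**B2′**

- (a) $F$ is nonexpansive, and $F(z)=G_0(z)=z$.
- (b) $\|G_\lambda(x)-G_\lambda(y)\|\le(1-c\lambda)\|x-y\|$ for a constant $c\in(0,1]$.
- (c) $(G_\lambda(z)-z)^t(y-z)\le\lambda\,(G_1(z)-z)^t(y-z)$.

**B3′** $\|G_\lambda(x)-G_\mu(x)\|\le|\lambda-\mu|\,L(x)$ for a continuous function $L$ on $K$.

The stepsizes satisfy

**B4** $\lambda_k\to0$.

**B5** $\sum_k\lambda_k=\infty$.

**B6** $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$.

**Remark:** The hypotheses of [6, Theorem 4] imply these conditions. There $G_\lambda$ has a Lipschitz constant $\beta(\lambda)$ with $0\le\beta(\lambda)\le\beta(0)+\beta'(0)\lambda$, where $\beta(0)\le1$ and $\beta'(0)<0$. Thus (b) holds with $c=-\beta'(0)$, and $c\le1$ because $\beta(1)\ge0$. Part (c) is the last inequality of their B2′ with $z^t(y-z)$ subtracted from both sides.

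We need neither their condition B7, that $L$ be bounded, nor boundedness of $K$. Their statement also mentions a condition B8, which that paper does not define; we assume nothing in its place.

The two principal special cases use a nonexpansive $T$ and a contraction $g:K\to K$ with constant $a\in[0,1)$.

**A Outside averaging:** $F=I$ and $G_\lambda=\lambda g+(1-\lambda)T$.

**B Inside averaging:** $F=T$ and $G_\lambda=\lambda g+(1-\lambda)I$.

In both cases $F_0=T$, condition (c) holds with equality, and we may take $c=1-a$ and $L(x)=\|g(x)-G_0(x)\|$.

### 3.2 Convergence by a Tangent Ball

By B1 and B2′, Proposition 1 defines a point $x^*$. Put $v=G_1(x^*)-x^*$ and

$$D=\Big\{y\in R^n:\ \tfrac c2\,\|y-x^*\|^2\le v^t(y-x^*)\Big\}. \tag{4}$$

This is the closed ball with center $x^*+v/c$ and radius $\|v\|/c$, which may be zero. By (2),

$$D\cap S=\{x^*\}.$$

**Lemma 1:** *Assume B1 and B2′. If $x\in K$ and $y=G_\lambda(x)\notin D$, then*

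$$\|y-x^*\|\le\big(1-\tfrac{c\lambda}2\big)\|x-x^*\|.$$

**Proof:** Let $r=\|y-x^*\|$ and $s=\|x-x^*\|$. Since $y\notin D$, we have $r>0$ and $v^t(y-x^*)<\frac c2r^2$. Parts (b) and (c) of B2′ therefore give

$$r^2=(G_\lambda(x)-G_\lambda(x^*))^t(y-x^*)+(G_\lambda(x^*)-x^*)^t(y-x^*)\le(1-c\lambda)sr+\tfrac{c\lambda}2r^2 .$$

Hence $(1-\frac{c\lambda}2)r\le(1-c\lambda)s\le(1-\frac{c\lambda}2)^2s$. $\square$

**Theorem 2** ([6, Theorem 4])**:** *Assume B1, B2′, B3′ and B4–B6. For every $x_0\in K$, the sequence $\{x_k\}$ defined by (3) converges to the unique point satisfying $x^*=\Pr_{FP(T)}G_1(x^*)$.*

**Proof:** Set $y_0=x_0$. By B2′(a), $\|x_k-x^*\|\le\|y_k-x^*\|$ for all $k$. Let $m(k)$ be the last index $m\le k$ with $y_m\in D$, or $0$ if there is none. Applying Lemma 1 to each step after $m(k)$ gives

$$\|x_k-x^*\|\le\|y_{m(k)}-x^*\|\prod_{j=m(k)+1}^{k}\Big(1-\frac{c\lambda_j}2\Big). \tag{5}$$

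If $y_k\in D$ for only finitely many $k$, then $m(k)$ is eventually constant. The product then tends to zero by B5, and we are done.

Otherwise $m(k)\to\infty$, and by (5) it suffices to show that the subsequence of $\{y_k\}$ lying in $D$ converges to $x^*$. Since $D$ is compact and $D\cap S=\{x^*\}$, we need only check that *every limit point of $\{y_k\}$ lies in $S$.*

For this we use the classical estimate of the increments $d_k=\|x_k-x_{k-1}\|$ (see [12], [6]). By (5) the sequence $\{x_k\}$ is bounded, so $M=\sup_kL(x_k)$ is finite. Conditions B2′ and B3′ give, for $k\ge1$,

$$d_{k+1}\le\|G_{\lambda_{k+1}}(x_k)-G_{\lambda_k}(x_{k-1})\|\le(1-c\lambda_{k+1})d_k+M|\lambda_{k+1}-\lambda_k|.$$

Consequently, for $k>i\ge1$,

$$d_k\le d_i\prod_{j=i+1}^k(1-c\lambda_j)+M\sum_{j>i}|\lambda_j-\lambda_{j-1}|.$$

Let $k\to\infty$ and then $i\to\infty$. By B5 and B6, $d_k\to0$. With B4 we get

$$\|y_k-G_0(F(y_k))\|=\|G_{\lambda_k}(x_{k-1})-G_0(x_k)\|\le M\lambda_k+d_k\longrightarrow0. \tag{6}$$

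Thus every limit point $y$ of $\{y_k\}$ satisfies $y=G_0(z)$, where $z=F(y)$. Then $F_0(z)=F(y)=z$, so $z\in S$ by B1. Finally, B2′(a) gives $y=G_0(z)=z\in S$. $\square$

**Example:**

For Halpern's iteration $x_k=\lambda_ku+(1-\lambda_k)T(x_{k-1})$, with $u\in K$ and $T$ nonexpansive, we have $c=1$ and $x^*=\Pr_Su$. The ball $D$ has center $u$ and radius $\operatorname{dist}(u,S)$. Lemma 1 then says that whenever $x_k$ is farther from $u$ than $x^*$ is,

$$\|x_k-x^*\|\le(1-\lambda_k/2)\,\|x_{k-1}-x^*\|.$$

**Remark:** The simplification does not depend on finite dimension. The same proof gives norm convergence in a real Hilbert space, provided that $L$ is bounded on bounded subsets of $K$.

Proposition 1, Lemma 1 and estimates (5) and (6) are unchanged. In place of continuity we use Browder's demiclosedness principle [3, Corollary 4.28]: if $N:K\to K$ is nonexpansive, $u_j\in K$ converges weakly to $u$, and $\|u_j-N(u_j)\|\to0$, then $N(u)=u$.

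Applied to $N=G_0\circ F$, this principle and the last lines of the proof place every weak limit point of $\{y_k\}$ in $S$. If infinitely many $y_k$ lie in the weakly compact ball $D$, they therefore converge weakly to $x^*$. The inequality in (4) turns this into norm convergence, and (5) completes the argument.
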